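# A Short Proof of the Consistency of the Generalized Bayesian Information Criterion in Fixed-Dimensional Conjugate Linear Regression

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the theorem of Kabe and Kanazawa (2014) that the generalized Bayesian information criterion (GBIC) selects variables consistently in linear regression with natural conjugate priors. The setting is theirs: the dimensions are fixed, the normalized Gram matrices, hyper-parameters and log prior values are bounded, and the design distinguishes each competitor from the true model. We first observe that GBIC depends on the response only through the minimum of a penalized sum of squares. We then bound this minimum from above for the true model and from below for a competitor. The resulting inequality covers nested and non-nested competitors together, and needs neither the convergence of an estimator nor a limiting distribution. An example shows that some condition of distinguishability is indispensable.

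**Keywords** Variable selection; Consistency; Natural conjugate prior; Generalized Bayesian information criterion.

**Mathematics Subject Classification** Primary 62J05; Secondary 62F15.

**Running title** A short proof of GBIC consistency.

## 1 Introduction

A variable selection criterion is called consistent if the probability that it selects the true model tends to one. For the Bayesian information criterion (BIC, Schwarz, 1978) in linear regression, this property is classical (Nishii, 1984; Shao, 1997). The usual argument has two parts. A model that omits a true variable loses on fit, and a model with redundant variables gains too little in fit to pay its penalty.

Similar results hold for Bayes factors. Fernández et al. (2001) treat $g$-priors using probability limits of residual sums of squares and the chi-square limit of the likelihood ratio statistic. Casella et al. (2009) relate Bayes factors for intrinsic priors to BIC. Chib and Kuffner (2016) review the subject by splitting a Bayes factor into ratios of likelihoods, priors and posteriors. Kawakubo et al. (2015) study criteria built from the marginal likelihood, allowing non-normal errors with a finite fourth moment. Closest to our starting point are Shang and Clayton (2011). For centered diagonal normal priors and growing dimension, they work with exact posterior model probabilities, which involve the same penalized sum of squares and determinant as we use below.

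The generalized BIC (GBIC, Konishi et al., 2004) retains the prior and Hessian terms of the Laplace approximation that BIC drops. Kabe and Kanazawa (2014, henceforth KK) compute it for natural conjugate priors and state its consistency as their Theorem 3.1. Their proof has four steps:

1. The posterior estimates are replaced by maximum likelihood estimates. The error of this replacement is not bounded in KK.
2. The remaining difference from BIC is argued to be bounded in probability.
3. Non-nested competitors are handled by the probability limits of Fernández et al. (2001).
4. Nested competitors are handled by the chi-square limit, which is quoted from the literature.

One could replace the last two steps by any proof for BIC, but the first two would still have to be carried out under both correct and misspecified models.

We instead use one exact identity and two one-sided bounds, under KK's boundedness assumptions and a weaker form of their conditions on the design. The only probabilistic inputs are the weak law of large numbers for the squared errors and one application of Markov's inequality.

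The tools themselves are known. The link between conjugate posteriors and penalized least squares is standard (e.g., Lindley and Smith, 1972). Our lower bound projects the noise on the sum of two model spaces and absorbs the cross term into a square. This device comes from risk bounds for least squares (Baraud, 2000; Birgé and Massart, 2001; see also Liang et al., 2015). Our contribution is to apply it directly to GBIC, which removes all four steps above.

Section 2 defines GBIC and derives the identity. Section 3 states and proves the theorem. Section 4 gives an example on the role of the design, and Section 5 concludes.

## 2 Generalized Bayesian Information Criterion

Let $N\ge2$, let $X$ be a non-stochastic $N\times K$ matrix of rank $K$, and consider

$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tau^{-1}I_N).
$$

The natural conjugate prior for $\theta=(\beta,\tau)$ is $\beta\mid\tau\sim\mathcal N(b_0,\tau^{-1}B_0)$ and $\tau\sim\mathcal G(\nu_0/2,\lambda_0/2)$. Its hyper-parameters are $\psi=(b_0,B_0,\nu_0,\lambda_0)$, with $B_0$ positive definite and $\nu_0,\lambda_0>0$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the determinant, and put

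$$
q(\beta)=\lambda_0+(\beta-b_0)'B_0^{-1}(\beta-b_0),\qquad Q(\beta)=\|y-X\beta\|^2+q(\beta).
$$

The likelihood $g$ and the prior density $\pi$ are then given by

$$
-2\log g(y\mid X,\theta)=N\log(2\pi)-N\log\tau+\tau\|y-X\beta\|^2, \tag{2.1}
$$

$$
-2\log\pi(\theta\mid\psi)=c-(K+\nu_0-2)\log\tau+\tau q(\beta), \tag{2.2}
$$

where the normalizing constant $c$ depends only on $K$ and $\psi$.

Completing the square in $Q$ gives the posterior $\beta\mid\tau,y\sim\mathcal N(b_1,\tau^{-1}B_1)$ and $\tau\mid y\sim\mathcal G(\nu_1/2,\lambda_1/2)$. Here $B_1=(X'X+B_0^{-1})^{-1}$, $b_1=B_1(X'y+B_0^{-1}b_0)$, $\nu_1=\nu_0+N$ and

$$
\lambda_1=Q(b_1)=\min_\beta Q(\beta). \tag{2.3}
$$

Appendix A checks (2.3) against the expression for $\lambda_1$ printed in KK.

Set $\hat\tau=(\nu_1-1)/\lambda_1$, $\hat\theta=(b_1,\hat\tau)$ and

$$
D=\log|X'X+B_0^{-1}|=K\log N+\log\left|\tfrac1N X'X+\tfrac1N B_0^{-1}\right|.
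$$

The criterion in KK's equation (2.17) is

$$
\begin{aligned}
\mathrm{GBIC}={}&-2\log\{g(y\mid X,\hat\theta)\,\pi(\hat\theta\mid\psi)\}+(K-2)\log\hat\tau+D\\
&+\log\frac{K+\nu_1-2}{2}-(K+1)\log(2\pi).
\end{aligned}\tag{2.4}
$$

### 2.1 An Exact Form of GBIC

Substitute (2.1) and (2.2) into (2.4). The quadratic terms sum to $\hat\tau Q(b_1)=\nu_1-1$, and the coefficients of $\log\hat\tau$ sum to $-N-(K+\nu_0-2)+(K-2)=-\nu_1$. Therefore

$$
\mathrm{GBIC}=\nu_1\log(\lambda_1/N)+D+a, \tag{2.5}
$$

where

$$
a=\nu_1\log\frac{N}{\nu_1-1}+\nu_1-1+c+\log\frac{K+\nu_1-2}{2}+(N-K-1)\log(2\pi).
$$

For fixed $K$ and bounded $\nu_0$, this gives

$$
a=c+N+N\log(2\pi)+\log N+O(1). \tag{2.6}
$$

## 3 Consistency of GBIC in (2.4)

Let the data come from the model

$$
M_T:\quad y=X_T\beta_T+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I_N),
$$

and let $M_r\ne M_T$ be a competitor with design matrix $X_r$. The parameters $\beta_T$ and $\sigma^2>0$ and the dimensions $K_T$ and $K_r$ are fixed. A subscript $j\in\{T,r\}$ marks the quantities of Section 2 computed under $M_j$. The hyper-parameters may vary with $j$ and $N$. We measure the signal missed by $M_r$ by

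$$
\delta_N=\min_\beta\|X_T\beta_T-X_r\beta\|^2 .
$$

**Theorem 3.1.** *As $N\to\infty$, we have $\Delta_N:=\mathrm{GBIC}_r-\mathrm{GBIC}_T\xrightarrow{p}\infty$, and hence*

$$
\Pr\{\mathrm{GBIC}_T<\mathrm{GBIC}_r\}\to1,
$$

*provided that the following assumptions hold for $j=T,r$.*

**Assumption 3.1.** $X_j'X_j/N=O(1)$.

**Assumption 3.2.** $\psi_j=O(1)$.

**Assumption 3.3.** $\log\pi(\theta_j\mid\psi_j)=O_p(1)$ *at each fixed parameter value $\theta_j$.*

**Assumption 3.4.** *Either* (i) $\delta_N/\log N\to\infty$, *or* (ii) $D_r-D_T\to\infty$.

Assumptions 3.1–3.3 are those of KK, without their requirement that the entries of $X_j$ be bounded. Assumptions 3.2 and 3.3 are automatic when the priors do not change with $N$. Assumption 3.4 follows from two conditions that KK use outside their numbered list:

* If $M_T\not\subset M_r$, their theorem is stated subject to their Lemma B.1. Its hypothesis (B.2) is that $\delta_N/N$ has a positive limit, which implies (i).
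* If $M_T\subset M_r$, they use Assumption 3.1 in the two-sided sense that the log ratio of determinants in their equation (3.6) is bounded. That log ratio equals $D_r-D_T-(K_r-K_T)\log N$, and $K_r>K_T$, so (ii) holds. If Assumption 3.1 is read only as an upper bound, their statement is false (Section 4).

Thus Theorem 3.1 contains the theorem of KK.

*Proof.* Evaluating (2.2) at $\tau=1$ and $\tau=2$ shows, by Assumptions 3.2 and 3.3, that $q_j(\beta)=O_p(1)$ for each fixed $\beta$ and that $c_j=O_p(1)$. Hence $a_r-a_T=O_p(1)$ by (2.6).

For the true model, take $\beta=\beta_T$ in (2.3):

$$
\lambda_{1T}\le U:=\|\varepsilon\|^2+q_T(\beta_T). \tag{3.1}
$$

By the law of large numbers, $U/N\xrightarrow{p}\sigma^2$.

For the competitor, let $P$ be the orthogonal projection on the column space of $[X_T\ \ X_r]$, and put $v=X_T\beta_T-X_rb_{1r}$. Then $Pv=v$ and $\|v\|^2\ge\delta_N$. Using $q_r\ge0$ and $\tfrac12\|v+2P\varepsilon\|^2\ge0$, we obtain

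$$
\begin{aligned}
\lambda_{1r}\ge\|\varepsilon+v\|^2&=\|\varepsilon\|^2+2v'P\varepsilon+\|v\|^2\\
&\ge\|\varepsilon\|^2+\tfrac12\delta_N-2\|P\varepsilon\|^2=U+\tfrac12\delta_N-W,
\end{aligned}\tag{3.2}
$$

where $W=q_T(\beta_T)+2\|P\varepsilon\|^2$. Since $\mathbf E\|P\varepsilon\|^2=\sigma^2\operatorname{tr}P\le\sigma^2(K_T+K_r)$, Markov's inequality gives $W=O_p(1)$.

Let $d_N=\min(\delta_N,\sqrt N)$ and $t_N=(d_N/2-W)/U$. Then $\lambda_{1r}\ge U(1+t_N)$ and $t_N\xrightarrow{p}0$. On the event $\{t_N>-1\}$, whose probability tends to one, (2.5) and (3.1) yield

$$
\begin{aligned}
\Delta_N&\ge\nu_{1r}\log(1+t_N)+(\nu_{0r}-\nu_{0T})\log(U/N)+D_r-D_T+a_r-a_T\\
&=\left(\frac1{2\sigma^2}+o_p(1)\right)d_N+D_r-D_T+O_p(1),
\end{aligned}\tag{3.3}
$$

because $\log(1+t_N)=t_N(1+o_p(1))$ and $\nu_{1r}/U\xrightarrow{p}\sigma^{-2}$. Either part of Assumption 3.4 makes this bound diverge.

(i) Here $d_N/\log N\to\infty$. By Assumption 3.2, $D_r\ge-\log|B_{0r}|$ is bounded below. The entries of $2B_{0T}^{-1}$ are second differences of $q_T$, hence $O_p(1)$, so Assumption 3.1 gives $D_T\le K_T\log N+O_p(1)$. The term in $d_N$ therefore forces $\Delta_N\xrightarrow{p}\infty$.

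(ii) Here $D_r-D_T\to\infty$, and the term in $d_N$ is nonnegative with probability tending to one. □

For a finite set of candidates that contains $M_T$ and in which every competitor satisfies the assumptions, a union bound shows that $M_T$ is the unique minimizer of GBIC with probability tending to one.

## 4 An Example

This section is not needed for the proof. It shows that Assumptions 3.1–3.3 alone do not imply consistency, even for nested full-rank designs with bounded entries.

Take $x_1=(1,\dots,1)'$, $x_2=(1,-1,0,\dots,0)'$, $X_T=x_1$ and $X_r=[x_1\ \ x_2]$. In both models let $b_0=0$ and $B_0=I$, with the same fixed $\nu_0$ and $\lambda_0$. Since $x_1'x_2=0$,

$$
Q_r(\beta_1,\beta_2)=Q_T(\beta_1)-2\beta_2(\varepsilon_1-\varepsilon_2)+3\beta_2^2 .
$$

Thus $\lambda_{1r}=\lambda_{1T}-Z$, where $Z=(\varepsilon_1-\varepsilon_2)^2/3$. Also $D_r-D_T=\log3$ and $c_r-c_T=\log(2\pi)$. From (2.5), (3.1) and $\log(1-x)\le-x$,

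$$
\Delta_N=\nu_1\log\left(1-\frac Z{\lambda_{1T}}\right)+\log3+\log\frac{\nu_1}{\nu_1-1}\le\log3-\frac Z{\sigma^2}+o_p(1).
$$

As $Z/\sigma^2$ is distributed as $\tfrac23\chi_1^2$,

$$
\liminf_{N\to\infty}\Pr\{\Delta_N<0\}\ge\Pr\{\chi^2_1>\tfrac32\log3\}\approx0.2 .
$$

The data never accumulate information on the coefficient of $x_2$, and GBIC keeps this redundant variable with non-vanishing probability.

## 5 Conclusion and Discussion

Under Assumptions 3.1–3.4, the consistency of GBIC follows from the identity (2.5) and the bounds (3.1) and (3.2). The proof never locates an estimator. Under the true model we bypass $b_{1T}$ by evaluating $Q_T$ at $\beta_T$, and under the competitor the bound holds wherever $b_{1r}$ lies. Inequality (3.3) displays both reasons why a competitor can lose, namely missed signal and a larger determinant, without reference to nesting.

The error distribution entered only through $\|\varepsilon\|^2/N\xrightarrow{p}\sigma^2$ and $\mathbf E[\varepsilon\varepsilon']=\sigma^2I_N$. Theorem 3.1 therefore holds, with the same criterion and the same proof, for independent and identically distributed errors with mean zero and variance $\sigma^2\in(0,\infty)$.

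The argument does rely on conjugacy, through (2.3) and (2.5), and on fixed dimensions. We make no claim about GBIC with other priors or with a growing number of variables.

## A Agreement of Eq. (2.3) with the Usual Form of $\lambda_1$

Let $A=X'X$ and $\hat\beta=A^{-1}X'y$. The definition of $b_1$ says that $A(b_1-\hat\beta)=B_0^{-1}(b_0-b_1)$. Call this vector $w$, so that $b_0-\hat\beta=(A^{-1}+B_0)w$. Since $y-X\hat\beta$ is orthogonal to the columns of $X$,

$$
\begin{aligned}
Q(b_1)&=\lambda_0+\|y-X\hat\beta\|^2+w'A^{-1}w+w'B_0w\\
&=\lambda_0+\|y-X\hat\beta\|^2+(b_0-\hat\beta)'(A^{-1}+B_0)^{-1}(b_0-\hat\beta).
\end{aligned}
$$

This is the expression for $\lambda_1$ that follows KK's equation (2.14).
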